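# Actuator and Sensor Attacks on Strongly Detectable Systems: The Worst-Case Size of a Linear Filter Bank

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a bank of linear filters must be to estimate the state of a linear time-invariant stochastic system when an unknown, fixed set of at most $p$ actuators and sensors suffers data injection of unbounded magnitude. With $t_a$ vulnerable actuators and $t_s$ vulnerable sensors, the estimator of Yong, Zhu and Frazzoli runs up to $\binom{t_a+t_s}{p}$ filters per mode of operation. Let $\mathfrak M=\sum_{j\le p}\binom{t_a}{j}$.

For $p\ge2$ and $t_a$ above a constant, we construct systems with $O(1)$ states and $O(p)$ sensors that are strongly detectable under any $2p$ attacks. On these systems, every estimator built on a linear bank with fewer than $c\,\mathfrak M^{c}$ states has unbounded error under some attack, where $c>0$ is a very small absolute constant. The bound allows time-varying filters, shared states, any delay, and a decoder that knows the attack location. On the same systems, a nonsmooth recursion with $O(1)$ states has bounded mean-square error.

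Conversely, suppose a system with $n$ states and $l$ sensors is strongly detectable under any $2p$ attacks. Then a bank with at most $4nl\,\mathfrak M^2$ states gives bounded mean-square error with delay $4n+1$.

## 1. Introduction

An operator of a cyber-physical system may know how many devices an attacker can corrupt without knowing which ones. A common response is to run one linear filter for each hypothesis and to choose among their estimates. The number of hypotheses grows exponentially with the number of attacks. It therefore matters whether the filters can be replaced by a much smaller linear system.

***Literature review.*** Combinatorial banks have been used to identify attacks [3] and to estimate states under sensor attacks [4, 5, 6]. Yong, Zhu and Frazzoli [1] treat actuator, sensor and switching attacks with a bank of the unknown-input filters of [2]. For $t_m$ modes of operation, they bound the number of models by $t_m\binom{t_a+t_s}{p}$ and observe that fewer sometimes suffice [1, Section 4.2.2]. The later design of Yang et al. [7] also enumerates subsets of actuators and sensors.

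A count of models need not reflect the memory required, because filters can share states. For sensor attacks on redundantly observable systems, Lee, Shim and Eun [8] use one partial observer per sensor, hence at most $nl$ states. With actuator attacks, a short window of outputs suffices under sparse strong *observability* [9, 10]. Neither result covers actuator attacks under strong *detectability*, the weaker property on which [1] is based. We know of no earlier superpolynomial lower bound on the number of filter states in that setting. The NP-hardness result in [3] concerns the search for the attack location, whereas our lower bound holds when the decoder is given the location.

We use two existing ideas. The first is the classical fact that invariant zeros reappear as poles of an unknown-input observer; see [12]. The second is due to Bhattiprolu, Guruswami, Lee and Ren [13]: the real kernel of a random matrix with small integer entries can contain many sparse vectors, while its two-dimensional subspaces have much larger support. We need a sparse, higher-dimensional variant that depends on a parameter, and we prove it from scratch.

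***Contributions.*** For single-mode systems that are strongly detectable under any $2p$ attacks, we determine the worst-case bank size up to a constant in the exponent and a factor $O(nl)$.

The main result, Theorem 2, is the lower bound $c\,\mathfrak M^c$ for $p\ge2$ and $t_a$ above a constant. In particular, a plant of bounded order with $O(p)$ inputs and outputs can require $2^{\Omega(p)}$ filter states against attacks of unbounded magnitude. This remains true if $2p$ is replaced by any fixed larger multiple of $p$. The same plants admit a nonsmooth estimator of bounded order, so linear banks can be exponentially less efficient than nonlinear recursions.

Theorem 1 gives the upper bound $4nl\,\mathfrak M^2$, with a delay of $4n+1$. Thus the sensors can be removed from the combinatorial factor of [1], while the actuators cannot.

***Paper Organization.*** Section 2 gives a motivating example and Section 3 formulates the problem. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 gives an explicit example for two attacks, and Section 7 concludes. The Appendix contains the probabilistic construction.

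## 2. Motivating Example

Let $t\ge p$ and $a_i=2^{-i}$. Consider the noise-free scalar plant with $t$ actuators
$$
x_{k+1}=\sum_{i=1}^t a_i^{p}d_k^i,\qquad y_k^j=\sum_{i=1}^t a_i^{j-1}d_k^i\quad(1\le j<p),\qquad y^p_k=\sum_{i=1}^t a_i^{p-1}d_k^i-x_k .
$$
For each $p$-set $S$, a unique vector $b_S$ supported on $S$ solves the Vandermonde system $\sum_i a_i^jb_S^i=0$ for $0\le j\le p-2$ and $\sum_i a_i^{p-1}b_S^i=1$. The polynomial $\prod_{i\in S}(a-a_i)$ vanishes at every $a_i$ with $i\in S$, so
$$
\sum_i a_i^pb_S^i=z_S:=\sum_{i\in S}a_i .
$$
The numbers $z_S$ are distinct and lie in $(0,1)$. Hypothesis $S$ has the single invariant zero $z_S$ and is therefore strongly detectable.

For any sequence $\eta$, the attack $d_k=(x_k+\eta_k)b_S$ produces the output $(0,\dots,0,\eta_k)$. Starting from rest, it gives $x_L=\sum_{k<L}z_S^{L-k}\eta_k$. For $L\ge\binom tp$, these functionals of $\eta$ are linearly independent. So at least $\binom tp$ linear functions of the outputs must be stored to recover $x_L$, even if $S$ is revealed afterwards. With $t_m$ modes that use disjoint sets of powers of $1/2$, the bound becomes $t_m\binom tp$, exactly the count in [1].

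However, this plant gives the operator no way to choose among the hypotheses. Adding sensors to separate them will usually destroy the zeros, so one might hope that redundancy makes small banks possible. We will show that in the worst case it does not.

## 3. Problem Formulation

### 3.1 Attack Modeling

We consider one mode of operation and no known input:
$$
x_{k+1}=Ax_k+Gd_k+w_k,\qquad y_k=Cx_k+Hd_k+v_k,\qquad G=[\,B\ \ 0\,],\quad H=[\,D\ \ \overline H\,]. \tag{1}
$$
Here $x_k\in\mathbb R^n$ with $n\ge1$, $y_k\in\mathbb R^l$, and $d_k\in\mathbb R^{t_a+t_s}$. The first $t_a$ *channels* of $d_k$ are actuators. The other $t_s$ are sensors, and $\overline H$ consists of $t_s$ distinct columns of $I_l$. The noises are independent, zero-mean, white and Gaussian, with covariances $Q,R\succeq0$. The initial state is deterministic and unknown.

**Attacker Model Assumptions.** An attack is *admissible* if it is a deterministic sequence supported on a fixed set of at most $p$ channels. As in [1], its magnitude is unrestricted. The *weight* of a vector is its number of nonzero entries.

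### 3.2 System and Estimator Description

For a set $S$ of channels, let $G_S$ and $H_S$ consist of the corresponding columns, and put
$$
\mathcal R_S(z)=\begin{bmatrix}zI-A&-G_S\\ C&H_S\end{bmatrix}.
$$

**System Assumptions.** Following the rank criterion in [1], we call $S$ *strongly detectable* if $\mathcal R_S(z)$ has full column rank whenever $|z|\ge1$. The system is *$\kappa$-redundant* if every set of at most $\kappa p$ channels is strongly detectable. The assumption in [1] is $1$-redundancy. We assume at least $2$-redundancy, the counterpart of the conditions in [6, 10].

**Definition 1 (Resilience).** An estimator is *resilient* if
$$
\limsup_{k\to\infty}\mathbb E\|\hat x_k-x_k\|^2\le c'(\operatorname{tr}Q+\operatorname{tr}R),
$$
with $c'$ independent of $x_0$, $Q$, $R$ and the admissible attack.

**Definition 2 (Linear Bank).** A *linear bank of size $N$* is a sequence of deterministic affine maps
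$$
\xi_k=\Phi_k(y_0,\dots,y_{k+\Delta_k})\in\mathbb R^N,
$$
with arbitrary finite delays $\Delta_k\ge0$. An estimator is *built on* the bank if $\|\hat x_k\|\le\psi_k(\xi_k)$ for some deterministic Borel functions $\psi_k:\mathbb R^N\to[0,\infty)$.

Any collection of linear time-varying filters with $N$ states in total gives such a bank. The estimate may be any Borel function of $\xi_k$. It may also be selected or averaged from finitely many such functions, by a rule that has unlimited memory and knows the attack. This includes the static multiple-model estimator of [1] and the estimator of [7]. Filters that are reset or retuned according to the data do not in general form a linear bank.

### 3.3 Security Problem Statement

**Problem 1.** Determine how large a linear bank must be, in the worst case over $2$-redundant systems, for a resilient estimator to be built on it.

The answer will be expressed through $\mathfrak M=\sum_{j=0}^p\binom{t_a}{j}$.

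## 4. Resilient State Estimation with a Shared Bank

### 4.1 Estimation Algorithm

Assume $2$-redundancy. For $|S|\le2p$, let $\pi_S$ be the monic greatest common divisor of the maximal minors of $\mathcal R_S$. Its roots lie in the open unit disk. Fix $\gamma\in(0,1)$ larger than the moduli of the roots of all these polynomials.

All minors of $\mathcal R_S$ have degree at most $n$. Write $\pi_S$ as a polynomial combination of the maximal minors. Reducing all other coefficients modulo one nonzero minor, we may take every coefficient to have degree at most $n$. The same combination of adjugates, padded with zero columns, gives a polynomial matrix $U_S$ with
$$
U_S\mathcal R_S=\pi_SI,\qquad\deg U_S\le2n. \tag{2}
$$

Let $\pi$ be the monic least common multiple of the $\pi_S$ with $|S|\le p$. In this section, polynomials act on sequences with $z$ as the forward shift. For an $\mathbb R^l$-valued sequence $y$, write $\bar y=(0,y)$, with values in $\mathbb R^{n+l}$.

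**Algorithm 1.**

1. *Shared filter.* Solve $\pi\eta=y$ with zero initial conditions, and store $\xi_k=(\eta_k,\dots,\eta_{k+\deg\pi+2n})$.
2. *Candidates.* For $|S|\le p$, set $\hat\chi^S=(\hat x^S,\hat d^S)=(\pi/\pi_S)\,U_S\bar\eta$. Each $\hat\chi_k^S$ is a linear function of $\xi_k$.
3. *Scores.* Set $\rho^S=(\mathcal R_SU_S-\pi_SI)\bar y$ and $J_k^S=\sum_{j=0}^{k+2n}\gamma^{k-j}\|\rho_j^S\|^2$.
4. *Output.* Return $\hat x_k=\hat x_k^S$ for a set $S$ minimizing $J_k^S$.

The residual $\rho_j^S$ is linear in $Y_j=(y_j,\dots,y_{j+2n+1})$. Hence every score is a linear function of the single matrix $\sum_{j\le k+2n}\gamma^{k-j}Y_jY_j^\top$, which can be updated recursively. The scores therefore need only $O(n^2l^2)$ further state variables. The search in Step 4 remains combinatorial.

### 4.2 Properties of the Estimator

**Theorem 1 (Sufficient Bank Size).** *For every $2$-redundant system (1), Algorithm 1 is resilient and has delay at most $4n+1$. It is built on a linear bank of size at most*
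$$
l\Big(2n+1+n\sum_{j=0}^p2^j\binom{t_a}{j}\Big)\le4nl\,\mathfrak M^2 .
$$
*If $|S|\le p$ and $S$ contains the attacked channels, the bias of the candidate $\hat x^S_k$ tends to zero exponentially.*

We do not claim that the selected estimate is unbiased. The size bound rests on the following lemma.

**Lemma 1 (Number of Zeros).** *Under $2$-redundancy, $\deg\pi\le n\sum_{j=0}^p2^j\binom{t_a}{j}$.*

*Proof.* Fix a set $V$ of $j\le p$ actuators. We choose a random row basis of $\mathcal R_V$ over $\mathbb R(z)$, starting with its first $n$ rows. While fewer than $n+j$ rows have been chosen, let $O$ be the set of sensor rows outside their span. If $O$ contains a sensor that is not vulnerable, choose it. Otherwise choose uniformly from $O$.

In the second case, the rows of $\mathcal R_{V\cup O}$ outside $O$ have rank less than $n+j$. So $\mathcal R_{V\cup O}$ has rank less than $n+j+|O|$, and $2$-redundancy forces $|O|>2p-j$.

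Now fix a set $I$ of at most $p-j$ vulnerable sensors. Each choice misses $I$ with conditional probability at least $1-(p-j)/(2p-j+1)\ge1/2$. All $j$ choices therefore miss $I$ with probability at least $2^{-j}$.

Let $\mu\ne0$ be the determinant of the chosen rows. When they miss $I$, $\mu$ is, up to sign, a maximal minor of $\mathcal R_{V\cup I}$, so $\pi_{V\cup I}$ divides $\mu$. For every $z\in\mathbb C$, the orders of vanishing thus satisfy
$$
\mathbb E\operatorname{ord}_z\mu\ \ge\ 2^{-j}\max_I\operatorname{ord}_z\pi_{V\cup I}.
$$
Summing over $z$ and using $\deg\mu\le n$ gives $\deg\operatorname{lcm}_I\pi_{V\cup I}\le2^jn$. Summing over $V$ proves the lemma. ∎

*Proof of Theorem 1.* The size bound follows from Lemma 1 and $2^{\min(p,t_a)}\le\mathfrak M$. At index $k$, the algorithm uses outputs up to time $k+4n+1$.

Let $S$ contain the attacked channels, with $|S|\le p$. Put $\chi=(x,d_S)$ and $e=(w,-v)$. Then (1) reads $\mathcal R_S\chi=\bar y+e$. Since $\pi_S\hat\chi^S=U_S\bar y$, identity (2) gives
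$$
\pi_S(\hat\chi^S-\chi)=-U_Se,\qquad\rho^S=-(\mathcal R_SU_S-\pi_SI)e. \tag{3}
$$
Taking expectations in the first equation proves the claim about bias.

Take any $S'$ with $|S'|\le p$ and put $T=S\cup S'$. Pad $\chi$ and $\hat\chi^{S'}$ with zeros on the missing channels of $T$. Then $\mathcal R_T\pi_{S'}(\hat\chi^{S'}-\chi)=\rho^{S'}-\pi_{S'}e$. Applying $U_T$ gives
$$
\pi_T\pi_{S'}(\hat\chi^{S'}-\chi)=U_T(\rho^{S'}-\pi_{S'}e).
$$
The roots of $\pi_T\pi_{S'}$ have modulus less than $\gamma$. Solving this recursion and applying the Cauchy–Schwarz inequality yields
$$
\|\hat x_k^{S'}-x_k\|^2\le c_1\Big(\gamma^kE_0+J_k^{S'}+\sum_{j=0}^{k+3n}\gamma^{k-j}\|e_j\|^2\Big).
$$
Here $c_1$ depends only on the system matrices and the design, and $E_0=\max_{S',\,j<2n}\|\hat\chi^{S'}_j-\chi_j\|^2$ has finite mean.

This bound holds for all $S'$ on every sample path. The selected set satisfies $J_k^{S'}\le J_k^S$. By (3), $\mathbb EJ_k^S$ is at most a constant times $\operatorname{tr}Q+\operatorname{tr}R$. Taking expectations proves resilience. ∎

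**Remark 1.** For a fixed number of vulnerable actuators, the bank has size $O(nl)$ whatever the value of $p$. The same holds for any $t_a$ if every hypothesis is strongly observable, in the sense that $\mathcal R_S(z)$ has full column rank for all $z$, because then $\pi=1$.

## 5. Fundamental Limitations of Linear Banks

**Theorem 2 (Necessary Bank Size).** *For every integer $\kappa\ge2$ there are constants $c,\Lambda>0$ with the following property. For all $p\ge2$ and $t_a\ge\Lambda$, there is a stable, $\kappa$-redundant system (1) with $t_a$ vulnerable actuators, $n\le\Lambda$ states and $l\le\Lambda p$ sensors such that:*

*(i) A nonlinear recursion with $n$ states and no delay is resilient.*

*(ii) Let an estimator be built on a linear bank of size $N<c\,\mathfrak M^c$. For every $x_0$, $Q$ and $R$, some admissible attack makes its error unbounded, both almost surely and in mean square. If each $\psi_k$ has polynomial growth, the attack also makes the bias $\mathbb E[\hat x_k-x_k]$ unbounded.*

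*If $t_a\ge\Lambda p$, the system has no vulnerable sensors.*

Rules that select or average filter estimates have $\psi_k$ of linear growth. For them, (ii) also excludes asymptotic unbiasedness, the criterion used in [1].

To prove the theorem, we build systems from polynomial matrices and then show that their zeros force a large bank.

### 5.1 Redundant Systems with Many Zeros

**Definition 3.** Let $s\ge p$ and $Z\ge1$. A real polynomial matrix $\mathcal P(\lambda)$ is an *$(s,p,Z)$-matrix* if

- $\ker\mathcal P(0)$ contains no nonzero vector of weight at most $s$, and
- for $Z$ distinct real numbers $\omega$, $\ker\mathcal P(\omega)$ contains a nonzero real vector $b_\omega$ of weight at most $p$.

Its *order* is the sum of its row degrees, where a zero row has degree $0$.

**Lemma 2 (Existence).** *For every integer $K\ge2$ there are $c_0>0$ and an integer $\Lambda_0\ge3$ such that the following holds. For all integers $u\ge1$ and $t\ge\Lambda_0u$, there is a $(Ku,2u,Z)$-matrix with $t$ columns, at most $2Ku+\Lambda_0$ rows, order at most $\Lambda_0$, and $Z\ge\frac12(t/u)^{c_0u}$.*

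The proof is in the Appendix.

Let $\mathcal P$ be an $(s,p,Z)$-matrix of order $n$, with $i$th row $\sum_{j=0}^{\nu_i}E_{ij}\lambda^j$. For $\varepsilon>0$, define a system with states $x^{i,j}$, $1\le j\le\nu_i$, by
$$
x^{i,j}_{k+1}=\varepsilon\big(x_k^{i,j+1}+E_{ij}d_k\big),\qquad y_k^i=x_k^{i,1}+E_{i0}d_k,\qquad x^{i,\nu_i+1}:=0, \tag{4}
$$
and add noise as in (1). This system has $n$ states and a nilpotent matrix $A$. Moreover,
$$
\|A\|\le\varepsilon,\qquad\|C\|\le1,\qquad\|G\|=O(\varepsilon),\qquad H=\mathcal P(0).
$$
Columns of $\mathcal P$ that are distinct constant unit vectors may be designated as sensor channels.

Represent a sequence by the series $\sum_kd_k\lambda^k$. The noise-free response of (4) from rest is then $x=X(\lambda)d$ and $y=P(\lambda)d$, where $X$ is polynomial and
$$
\deg X\le n,\qquad P(\lambda)=H+CX(\lambda)=\mathcal P(\varepsilon\lambda). \tag{5}
$$

**Lemma 3 (Redundancy and a Small Estimator).** *Suppose $s\ge2p$ and $\varepsilon$ is small enough. Then every set of at most $s$ channels of (4) is strongly detectable. Moreover, the recursion*
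$$
\hat d_k\in\operatorname*{arg\,min}_{\text{weight}(\delta)\le p}\|y_k-C\hat x_k-H\delta\|,\qquad\hat x_{k+1}=A\hat x_k+G\hat d_k,\qquad\hat x_0=0, \tag{6}
$$
*is resilient.*

Like the observer of [11] for sensor attacks, (6) places a sparse projection inside the loop.

*Proof.* Let $h>0$ be the least singular value among the matrices $H_T$ with $1\le|T|\le s$. It does not depend on $\varepsilon$. Choose $\varepsilon$ so that $\|A\|+2\|G\|/h\le1/2$.

Suppose $\mathcal R_T(z)(x,d)=0$ with $|T|\le s$ and $|z|\ge1$. Then $h\|d\|\le\|Cx\|\le\|x\|$, and so $\|x\|\le\|Ax+G_Td\|\le\|x\|/2$. Hence $x=0$ and $d=0$.

Put $\tilde x_k=x_k-\hat x_k$. The true $d_k$ is feasible in (6), so $\|H(\hat d_k-d_k)\|\le2\|C\tilde x_k+v_k\|$. Since $\hat d_k-d_k$ has weight at most $2p$, we obtain
$$
\|\tilde x_{k+1}\|\le\tfrac12\|\tilde x_k\|+\tfrac12\|v_k\|+\|w_k\|.
$$
Taking $L^2$ norms proves resilience. ∎

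### 5.2 Number of Required States

Counting poles would only treat time-invariant filters. The next lemma applies to an arbitrary linear map of the outputs.

**Lemma 4 (Invisible Burst).** *Consider (4) without noise and from rest. Let $N<Z/n$, $L=(N+1)n$ and $\Delta\ge0$. For every linear map $\Phi$ with values in $\mathbb R^N$, there are a vector $b_\omega$ from Definition 3 and an attack $d_k=\alpha_kb_\omega$, $0\le k\le L+\Delta$, such that*
$$
\Phi(y_0,\dots,y_{L+\Delta})=0\qquad\text{and}\qquad x_L\ne0.
$$

*Proof.* Put $L'=L+\Delta$. Write $\Phi y=\sum_{j=0}^{L'}F_jy_{L'-j}$ and $F(\lambda)=\sum_jF_j\lambda^j$. Under the stated attack, $\Phi y$ and $x_L$ are the coefficients of $\lambda^{L'}$ in $FPb_\omega\alpha$ and $\lambda^\Delta Xb_\omega\alpha$, respectively.

Suppose the conclusion fails. For each $\omega$, the linear map $\alpha\mapsto x_L$ then factors through $\alpha\mapsto\Phi y$. So there are constant $n\times N$ matrices $\Theta_\omega$ with
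$$
\Theta_\omega F(\lambda)P(\lambda)b_\omega\equiv\lambda^\Delta X(\lambda)b_\omega\pmod{\lambda^{L'+1}}.
$$
Stack these congruences over all $\omega$ as
$$
\mathcal A f\equiv\lambda^\Delta\mathbf b\pmod{\lambda^{L'+1}}, \tag{7}
$$
where $f$ lists the $Nl$ entries of $F$. The column of $\mathcal A$ belonging to entry $(i,j)$ has degree at most $\nu_j$. Every minor of $\mathcal A$ therefore has degree at most $Nn$. Every minor of $[\mathcal A\ \ \mathbf b]$ has degree at most $Nn+n=L$.

Let $\varrho$ be the rank of $\mathcal A$ over $\mathbb R(\lambda)$. Let $\mu$ be a minor of $[\mathcal A\ \ \mathbf b]$ of order $\varrho+1$ that uses the last column. By (7), $\lambda^\Delta\mu$ is congruent to the corresponding minor of $[\mathcal A\ \ \mathcal Af]$, which is zero. Thus $\lambda^{L+1}$ divides $\mu$, and so $\mu=0$.

It follows that $\mathcal A\tilde f=\mathbf b$ is solvable over $\mathbb R(\lambda)$. By Cramer's rule, it has a solution whose common denominator is a nonzero minor $\mu_0$ of $\mathcal A$ (take $\mu_0=1$ if $\varrho=0$). In matrix form,
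$$
\Theta_\omega\tilde F(\lambda)P(\lambda)b_\omega=X(\lambda)b_\omega\qquad\text{for all }\omega.
$$
Since $\deg\mu_0\le Nn<Z$, some $\omega$ has $\mu_0(\omega/\varepsilon)\ne0$. Evaluating at $\lambda=\omega/\varepsilon$ gives $X(\omega/\varepsilon)b_\omega=0$. By (5), it follows that $Hb_\omega=0$. This contradicts the first condition in Definition 3. ∎

**Lemma 5 (Divergence).** *For system (4), the conclusion of Theorem 2(ii) holds for every bank of size $N<Z/n$.*

*Proof.* Take $L$ from Lemma 4. Choose times with $k_1>L$ and $k_{j+1}>k_j+\Delta_{k_j}+L$. Apply Lemma 4 to the linear part of $\Phi_{k_j}$, restricted to outputs that vanish before time $k_j-L$.

By time invariance, this gives a burst $d^{(j)}$ on the interval $[k_j-L,\,k_j+\Delta_{k_j}]$. It leaves $\xi_{k_j}$ unchanged and moves $x_{k_j}$ by some $\bar x_j\ne0$. Later bursts affect neither quantity. There are finitely many $\omega$, so after passing to a subsequence, all bursts use the same $b_\omega$. Then $d=\sum_j\tau_jd^{(j)}$ is admissible for any positive numbers $\tau_j$.

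By superposition, the finite random variable
$$
W_j=\psi_{k_j}(\xi_{k_j})+\|x_{k_j}-\tau_j\bar x_j\|
$$
depends only on $x_0$, the noise and $\tau_1,\dots,\tau_{j-1}$. It satisfies $\|\hat x_{k_j}-x_{k_j}+\tau_j\bar x_j\|\le W_j$.

Choose the $\tau_j$ successively so that $\Pr(\tau_j\|\bar x_j\|<W_j+j)\le2^{-j}$. The error at time $k_j$ is then at least $j$ with probability at least $1-2^{-j}$. It is therefore unbounded in mean square and, by the Borel–Cantelli lemma, almost surely.

If $\psi_{k_j}$ has polynomial growth, then $\mathbb EW_j<\infty$ because the noise is Gaussian. We may then also require $\tau_j\|\bar x_j\|\ge\mathbb EW_j+j$, which makes the norm of the bias at least $j$. ∎

*Proof of Theorem 2.* Take $K=4\kappa$ in Lemma 2, and assume $t_a\ge\Lambda_0$. Set
$$
u=\min\{\lfloor p/2\rfloor,\lfloor t_a/\Lambda_0\rfloor\},\qquad g=\lfloor p/(2u)\rfloor,
$$
so that $2ug\le p<4ug$. Let $\mathcal P$ be the matrix given by Lemma 2 for $t=t_a$. Add $g-1$ vulnerable sensors for each actuator, each reading that actuator's signal:
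$$
\mathcal P'(\lambda)=\begin{bmatrix}\mathcal P(\lambda)&0\\ \mathbf 1_{g-1}\otimes I_{t_a}&I_{(g-1)t_a}\end{bmatrix}.
$$
The kernel vectors of $\mathcal P'(\lambda)$ are exactly $(b,-b,\dots,-b)$ with $b\in\ker\mathcal P(\lambda)$, so all weights are multiplied by $g$. Since $gKu>\kappa p$ and $2ug\le p$, the matrix $\mathcal P'$ is a $(\kappa p,p,Z)$-matrix of order $n\le\Lambda_0$.

Realize $\mathcal P'$ by (4). Lemma 3 gives $\kappa$-redundancy and (i). Lemma 5 gives (ii) for all $N<Z/n$. It remains to compare the parameters.

- If $u=\lfloor p/2\rfloor$, as happens when $t_a\ge\Lambda_0p$, then $g=1$ and no sensor is vulnerable. Also $p\le3u\le t_a$, so $\mathfrak M\le(et_a/p)^p\le(t_a/u)^{6u}$.
- Otherwise $t_a\le2\Lambda_0u$. Then $gt_a\le\Lambda_0p$ and $\mathfrak M\le2^{t_a}\le(t_a/u)^{2\Lambda_0u}$.

In both cases $l\le Kp+\Lambda_0+\Lambda_0p$ and
$$
\frac Zn\ \ge\ \frac{1}{2\Lambda_0}\,\mathfrak M^{c_0/(2\Lambda_0)}.
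$$
The theorem follows with $c=\min(1,c_0)/(2\Lambda_0)$ and $\Lambda=K+2\Lambda_0$. ∎

**Remark 2.** The lower bound does not depend on direct feedthrough from the actuators. Insert a unit delay in each actuator. This adds $t_a$ states, makes $D=0$, and gives $B$ full column rank. Redundancy is preserved, because for $z\ne0$ the added states in a kernel vector of $\mathcal R_T(z)$ equal its actuator components divided by $z$. The proof of Lemma 5 applies with the actuator part of each burst injected one step earlier.

### 5.3 Differentiable Recursions

The same obstruction applies to smooth nonlinear filters that are exact in the absence of noise and initial error.

**Corollary 1.** *For the system of Theorem 2, let $\xi_k=\Xi_k(y_0,\dots,y_{k+\Delta_k})\in\mathbb R^N$, where each $\Xi_k$ is differentiable at $0$. Let $\hat x_k$ be a locally Lipschitz function of $\xi_k$. If $\hat x_k=x_k$ on every noise-free trajectory from rest under an admissible attack, then $N\ge c\,\mathfrak M^c$.*

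*Proof.* Suppose $N<Z/n$. Apply Lemma 4 to the derivative of $\Xi_L$ at $0$, and scale the resulting attack by $\tau\to0$. Then $\xi_L-\Xi_L(0)=o(\tau)$. Exactness on the zero trajectory and the Lipschitz condition give $\hat x_L=o(\tau)$. But $x_L$ is $\tau$ times a fixed nonzero vector, a contradiction. ∎

Recursion (6), with $\xi_k=\hat x_k$, satisfies all the hypotheses other than differentiability. That hypothesis therefore cannot be dropped.

## 6. An Explicit Example

For two attacks, the constants can be made small. Let $p=2$ and $\phi_i(\lambda)=2^i+4^i\lambda$. Let column $i$ of $\mathcal P$ be $(1,\phi_i,\phi_i^2,\phi_i^3)^\top$, for $1\le i\le t_a$, where $t_a\ge4$.

Any four columns of $\mathcal P(0)$ form a nonsingular Vandermonde matrix. Columns $i$ and $j$ coincide at $\lambda=-1/(2^i+2^j)$, and these values are distinct for distinct pairs. So $\mathcal P$ is a $(4,2,\binom{t_a}2)$-matrix of order $6$.

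Lemmas 3 and 5 give a $2$-redundant plant with six states and four sensors, on which a linear bank needs size at least $\frac16\binom{t_a}2$. One six-state filter per hypothesis, as prescribed in [1], is within a factor $36$ of this bound. Recursion (6) is resilient with six states, however large $t_a$ is.

## 7. Conclusion

For $2$-redundant single-mode systems, with $p\ge2$ and $t_a$ above a constant, the worst-case size of a linear bank is $\mathfrak M^{\Theta(1)}$ up to a factor $O(nl)$. Sharing states removes the combinatorial dependence on the sensors. The dependence on the actuators persists, because redundant systems can have exponentially many distinct stable zeros across their attack hypotheses.

The constant $c$ from our proof is very small, so Theorem 2 describes growth and gives no useful estimate at practical sizes. The lower bound also uses attacks of unbounded magnitude. The exact exponent, and the bank size needed for a given accuracy under bounded attacks, are not determined here.

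## Appendix: Proof of Lemma 2

We first choose constant rows with small entries that leave a kernel of bounded dimension on every small set of columns. A bounded number of polynomial rows then removes these kernels at one parameter value. At many other values, the polynomial rows are small enough for the pigeonhole argument of Siegel's lemma to give a sparse kernel vector.

Set
$$
s=Ku,\qquad a=10K,\qquad r=a+2,\qquad m=r^2,\qquad q=\lfloor(t/s)^{1/a}\rfloor .
$$
By taking $\Lambda_0$ large, we may assume that $\Lambda_0\ge rm$ and that $q$ exceeds any given constant depending only on $K$. We use this freely below. In particular,
$$
q^a\le t/s,\qquad3et/s\le q^{a+1},\qquad t/u\le q^r,\qquad\binom{3t}{s}\le q^{(a+1)s}. \tag{8}
$$

### A.1 Constant Rows

**Claim.** *There is a $2s\times t$ matrix $M$ of nonnegative integers, with column sums at most $12q^3$, such that $\dim\ker M_T<r$ for every set $T$ of $s$ columns.*

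*Proof.* Put $\theta=\min(1,q^2/s)$. Let $\delta=s/q$ if $\theta<1$, and $\delta=0$ otherwise. Draw a $2s\times3t$ matrix $M'$ with independent entries. Each entry is $0$ with probability $1-\theta$ and is otherwise uniform on $\{1,\dots,q\}$. Call a subspace *spread* if all its nonzero vectors have weight greater than $\delta$.

*One row.* Let $W$ be a fixed spread subspace of dimension $j$, where $1\le j\le r$. We show that a random row annihilates $W$ with probability at most $2q^{-j}$.

If $\theta=1$, the row has full support, so $W$ projects injectively to that support. If $\theta<1$, the support can be coupled to contain $j$ independent random sets of density $\theta/j$. Expose these sets in turn. If a nonzero vector of $W$ vanishes on the sets exposed so far, the next set misses its support with probability at most $e^{-\theta\delta/j}=e^{-q/j}$. Each hit lowers the dimension of the subspace that still vanishes. So $W$ projects injectively to the support of the row, except with probability $je^{-q/j}\le q^{-j}$.

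When it does, choose $j$ coordinates of the support to which $W$ projects injectively. Given the other entries, at most one choice of these $j$ entries annihilates $W$. That choice has probability at most $q^{-j}$.

*All rows.* Fix a set $U$ of at most $s$ columns. Expose the rows in turn, and track the space of vectors supported on $U$ that they annihilate. Its dimension drops at most $s$ times, so at least $s$ rows leave it unchanged. While it contains a spread $j$-dimensional subspace, the next row leaves it unchanged with conditional probability at most $2q^{-j}$. Hence
$$
\Pr\big(\ker M'\text{ contains a spread $j$-dimensional subspace supported on }U\big)\le\binom{2s}{s}(2q^{-j})^s\le(8q^{-j})^s. \tag{9}
$$

The following three properties therefore hold together with positive probability.

1. *No kernel vector has weight in $(\delta,2\delta]$.* This is vacuous if $\delta=0$. Otherwise the number of sets of size $\lfloor2\delta\rfloor$ is at most $(3et/(2\delta))^{2\delta}\le q^{2(a+2)s/q}\le2^s$. By (9) with $j=1$, the failure probability is at most $(16/q)^s$.
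2. *No set of $s$ columns supports a spread $r$-dimensional subspace of the kernel.* By (8) and (9), the failure probability is at most $(8/q)^s$.
3. *The matrix has at most $12tq^2$ nonzero entries.* The expected number is at most $6tq^2$, so the failure probability is at most $1/2$.

*Deleting columns.* Fix such a matrix. Take two kernel vectors of weight at most $\delta$. The union of their supports is the support of a generic linear combination, and it has size at most $2\delta$. By property 1, it has size at most $\delta$. By induction, the union of the supports of all kernel vectors of weight at most $\delta$ has size at most $\delta\le t$.

Delete these columns. Also delete the columns with more than $12q^2$ nonzero entries; by property 3, there are at most $t$ of them. Let $M$ consist of $t$ of the remaining columns. Its column sums are at most $12q^3$. Its kernel is spread, so property 2 proves the claim. ∎

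### A.2 Polynomial Rows

Draw an $r\times t$ matrix $\Gamma$ with independent entries uniform on $\{0,\dots,q^{rs}-1\}$. A row of $\Gamma$ annihilates a fixed nonzero vector with probability at most $q^{-rs}$. Exposing the rows in turn shows that $\Gamma_T$ fails to be injective on $\ker M_T$ with probability at most $rq^{-rs}$.

By (8), the sum of these probabilities over all $s$-sets $T$ is at most $rq^{-s}<1$. We may therefore fix $\Gamma$ so that any $s$ columns of $\left[\begin{smallmatrix}M\\ \Gamma\end{smallmatrix}\right]$ are independent.

Let $\beta=\lceil q^{s/r}\rceil$, so that $\beta^m\ge q^{rs}$. Write every entry of $\Gamma$ in base $\beta$. The digits define a polynomial matrix $\Psi(\zeta)$ of degree less than $m$, with integer coefficients in $[0,q^{s/r}]$ and with $\Psi(\beta)=\Gamma$. Put
$$
\mathcal P(\lambda)=\begin{bmatrix}M\\ \Psi(\beta+\lambda)\end{bmatrix}.
$$
This matrix has $2s+r$ rows and order at most $rm$. Any $s$ columns of $\mathcal P(0)$ are independent.

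### A.3 Sparse Kernel Vectors

Let $Z=\lfloor q^{s/r^3}\rfloor$ and fix $\zeta\in\{1,\dots,Z\}$. The entries of $\Psi(\zeta)$ are nonnegative integers of size at most $mq^{s/r}Z^m\le mq^{2s/r}$.

Let $U$ range over the sets of $u$ columns, with indicator vectors $\mathbf 1_U$. The vector $M\mathbf 1_U$ has $2s$ nonnegative integer entries with sum at most $12q^3s$. So its number of possible values is at most
$$
\binom{12q^3s+2s}{2s}\le\big(e(6q^3+1)\big)^{2s}\le q^{7s}.
$$
The number of possible values of $\Psi(\zeta)\mathbf 1_U$ is at most
$$
\big(2sm\,q^{2s/r}\big)^r\le(2m)^{rs}q^{2s}<q^{3s}.
$$
On the other hand, there are $\binom tu\ge(t/u)^u\ge q^{au}=q^{10s}$ sets $U$. Two distinct sets $U$ and $U'$ must therefore give the same pair of vectors. Then $b=\mathbf 1_U-\mathbf 1_{U'}$ is nonzero, has weight at most $2u$, and satisfies $\mathcal P(\zeta-\beta)b=0$.

This holds for each of the $Z$ values of $\zeta$, so $\mathcal P$ is a $(Ku,2u,Z)$-matrix. Finally, (8) gives
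$$
Z\ge\tfrac12q^{s/r^3}\ge\tfrac12(t/u)^{Ku/r^4},
$$
which proves Lemma 2 with $c_0=K/r^4$. ∎
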